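\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\one}{{\bf 1}_n}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{The Regularization Threshold of Soft-Residual Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-residual regression, introduced by Song, Wang and Yin, models a softmax unit with a skip connection. For $A\in\R^{n\times d}$, a target $b\ge 0$ with $\|b\|_1\le1$, and weights $w\in\R^n$, its regularized loss is
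\begin{align*}
0.5\,\|\langle \exp(Ax)+Ax,\one\rangle^{-1}(\exp(Ax)+Ax)-b\|_2^2+0.5\,\|\diag(w)Ax\|_2^2 .
\end{align*}
The known guarantee is local. It assumes $w_i^2\ge100$, a bound $R$ on the norms of $A$ and of the optimum, and a starting point whose distance to the optimum is exponentially small in $R^2$.

We remove the starting point and the norm bounds, and we find how much regularization global optimization needs. If $w_i^2\ge100$, or only $|w_i|\ge(1+o(1))/\ln n$, the minimizer is unique and can be computed from the origin in time $\wt O(\nnz(A)+d^\omega)$. The constant $1$ is sharp for uniqueness. If $|w_i|\ge1/(k\ln n)$ for any fixed $k$, we compute a global $\epsilon$-minimizer in time $n^{O(k)}$ times a polynomial in the input length and $\log(1/\epsilon)$. Conversely, such instances encode the detection of cliques of size $\Omega(k)$. Hence $\Theta(1/\ln n)$ is the threshold for polynomial time, unless Clique is fixed-parameter tractable. All results also hold for softmax regression.
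\end{abstract}

\tableofcontents

\section{Introduction}

The softmax unit and the skip connection are two basic parts of a Transformer. Both have been studied through small regression problems, in which the cost of training can be analyzed exactly. The first such problem with a normalization factor is the following.

\begin{definition}[Softmax regression, \cite{dls23}]
For $A\in\R^{n\times d}$ and $b\in\R^n$, minimize $\|\langle\exp(Ax),\one\rangle^{-1}\exp(Ax)-b\|_2^2$ over $x\in\R^d$.
\end{definition}

Song, Wang and Yin \cite{swy23} add a skip connection by replacing $\exp(Ax)$ with $\exp(Ax)+Ax$. We treat the two problems together, with the regularizer of \cite{dls23}.

\begin{definition}[Regularized soft-residual regression]\label{def:problem}
Fix $\chi\in\{0,1\}$. For $A\in\R^{n\times d}$, $b,w\in\R^n$ and $W=\diag(w)$, minimize
\begin{align*}
L(x):=0.5\,\|\langle\exp(Ax)+\chi Ax,\one\rangle^{-1}(\exp(Ax)+\chi Ax)-b\|_2^2+0.5\,\|WAx\|_2^2 .
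\end{align*}
We put $L(x)=+\infty$ where the normalizer vanishes. The case $\chi=1$ is soft-residual regression, and $\chi=0$ is softmax regression. The instance is \emph{$r$-regular} if $n\ge2$, $A$ has full column rank, $b\ge0$, $\|b\|_1\le1$, and $|w_i|\ge1/r$ for all $i$. A point $\wt x$ is an \emph{$\epsilon$-minimizer} if $L(\wt x)\le\inf L+\epsilon$.
\end{definition}

The main theorem of \cite{swy23}, like that of \cite{dls23}, assumes for a parameter $l>0$ that
\begin{align}\label{eq:old}
\|A\|,\ \|x^*\|_2\le R,\qquad w_i^2\ge100+\frac{l}{\sigma_{\min}(A)^2},\qquad \|x_0-x^*\|_2\le\frac{0.1\,l}{n^{1.5}\exp(30R^2)} .
\end{align}
It concludes that an approximate Newton method started at $x_0$ comes within distance $\epsilon$ of the optimum $x^*$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations, each of cost $\wt O(\nnz(A)+d^\omega)$.

The objective displayed in that theorem omits the regularizer, although $w$ enters both the hypotheses and the algorithm's Hessian. We read it as a statement about $L$, as in \cite{dls23}. The other reading cannot hold: if $w$ is unrelated to the objective, letting $w\to\infty$ keeps the hypotheses true and freezes the iterates at $x_0$. Appendix~\ref{sec:unreg} shows that the unregularized problem is in fact NP-hard.

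The conditions \eqref{eq:old} leave two questions open. Can the optimum be found without being given a point next to it? How small may the weights be? Table~\ref{tab:results} summarizes our answers.

\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Reference & $\min_i|w_i|$ at least & Start and norms & Cost\\\hline
\cite{swy23,dls23} & $10$ & as in \eqref{eq:old} & $\wt O(\nnz(A)+d^\omega)$ per iteration\\
Theorem~\ref{thm:fast} & $10$, or $(1+o(1))/\ln n$ & no assumption & $\wt O(\nnz(A)+d^\omega)$ once, then\\
 & & & $O(\nnz(A)+d^2)$ per iteration\\
Theorem~\ref{thm:poly} & $1/(k\ln n)$, $k$ fixed & no assumption & polynomial, exponent $O(k)$ in $n$\\
Theorem~\ref{thm:hard} & $1/(k\ln n)$, $k$ fixed & no assumption & as hard as $\Omega(k)$-Clique\\\hline
\end{tabular}
\caption{The first two results bound the distance to the minimizer. The last two concern $\epsilon$-minimizers, since in their range the minimizer need not be unique.}\label{tab:results}
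\end{table}

The scale $1/\ln n$ has a simple origin. Every minimizer of an $r$-regular instance has $\|Ax\|_2\le r$, and on this set the normalizer is at least $0.8n$ if $r\le\sqrt n/10$. So a coordinate of $Ax$ matters only once it rises to about $\ln n$. We call a high coordinate a \emph{spike}. For $r$ slightly below $\ln n$, no coordinate is high enough to spoil convexity. For $r=k\ln n$, the norm bound allows about $k^2$ spikes, and trying all their positions costs $n^{\Theta(k^2)}$. Our main structural step shows that at a global minimizer it is enough to guess $O(k)$ positions.

\paragraph{Roadmap}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:preli} fixes notation and tools. Section~\ref{sec:hessian} bounds the gradient and the Hessian. Section~\ref{sec:contraction} treats $r<\ln n$. Sections~\ref{sec:spikes} and~\ref{sec:continuous} give the discrete and the continuous half of the algorithm for $r=k\ln n$. Section~\ref{sec:hard} contains the reduction from Clique. Section~\ref{sec:main} assembles the theorems, and Section~\ref{sec:conclusion} lists what remains open.

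\section{Related Work}\label{sec:related}

This section places our results among earlier ones and credits the tools we borrow.

\paragraph{Softmax Regression}
The closest works are \cite{swy23} and \cite{dls23}. They belong to a series that applies approximate Newton methods to exponential and hyperbolic regression \cite{lsz23}, to a rescaled variant \cite{gsy23}, and to a two-layer model with softmax and ReLU units \cite{dsx23}. Our formulas for the gradient and Hessian are those of \cite{swy23}, but our bounds on them are different. For $\chi=0$, \cite{dls23} shows that $L$ is convex once $w_i^2\ge4$, so general convex methods apply in that range. For $\chi=1$ the loss can have poles, and the Hessian bounds of \cite{swy23} grow with $n$ and $\exp(R^2)$. We know of no earlier global algorithm for $\chi=1$. For neither problem do we know an earlier global algorithm with weights tending to zero, or an earlier hardness result.

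\paragraph{Convergence and Optimization}
Softmax with the cross-entropy loss is convex and has globally convergent Newton methods \cite{mbr19}. Global convergence is also known for two-layer networks above a regularization threshold \cite{gm22}, and for preconditioned training of self-attention under a data model \cite{gsb26}. These objectives differ from ours. Reusing one sketch as a preconditioner goes back to Rokhlin and Tygert \cite{rt08}. Eliminating most variables by a fixed-point equation, as in Section~\ref{sec:continuous}, is the classical Lyapunov--Schmidt reduction.

\paragraph{Complexity of Training}
Fitting a single sigmoid \cite{s02} or ReLU \cite{mr18,gkmr21} is NP-hard, and ReLU training is W[1]-hard when parameterized by the dimension \cite{fhn22}. Our parameter is the strength of the regularizer, and the dimension is unrestricted. Section~\ref{sec:spikes} uses the bounded search tree method; see \cite{cfk+15}. Detecting cliques by a quadratic form is an idea of Motzkin and Straus \cite{ms65}.

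\section{Preliminary}\label{sec:preli}

After the notation, Section~\ref{sub:def} defines the functions we study and Section~\ref{sub:facts} quotes two known results.

\paragraph{Notations}
We write $N:=\ln n$ and $[n]:=\{1,\dots,n\}$. The entrywise product is $\circ$, and $\|\cdot\|$ is the spectral norm. The quantity $\nnz(A)$ is the number of nonzero entries of $A$, counted as at least $n$ because $b$ must be read. The constant $\omega>2$ is any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. A subscript, as in $O_k(\cdot)$, shows what the hidden constant may depend on, and $\wt O(\cdot)$ hides logarithmic factors. Throughout, $\epsilon,\delta\in(0,0.1)$, $b\ge0$ and $\|b\|_1\le1$.

\subsection{Basic Definitions}\label{sub:def}

We regard the loss as a function of $y=Ax$.

\begin{definition}[Basic functions]\label{def:basic}
Let $\phi(s):=e^s+\chi s$. For $y\in\R^n$, let
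\begin{align*}
u(y)&:=\exp(y)+\chi y, & \alpha(y)&:=\langle u(y),\one\rangle, & f(y)&:=\alpha(y)^{-1}u(y),\\
c(y)&:=f(y)-b, & \ell(y)&:=0.5\,c(y)^\top c(y), & z(y)&:=\exp(y)+\chi\one,\\
K(y)&:=I_n-f(y)\one^\top, & \wt c(y)&:=K(y)^\top c(y).
\end{align*}
\end{definition}

\begin{definition}[Normalized coordinates]\label{def:phi}
For an $r$-regular instance, let $H:=A^\top W^2A$ and let $\Pi:=WAH^{-1}A^\top W$ be the orthogonal projection onto the range of $WA$. Let $U:=W^{-1}\Pi$, and let $U_i\in\R^n$ be its $i$-th row. For $\xi\in\R^n$, put
\begin{align*}
\Phi(\xi):=\ell(U\xi)+0.5\,\xi^\top\xi,\qquad \Gamma(\xi):=-U^\top\nabla\ell(U\xi).
\end{align*}
\end{definition}

It follows directly that
\begin{align}\label{eq:change}
\|U\|\le r,\qquad L(x)=\Phi(WAx),\qquad L(H^{-1}A^\top W\xi)=\Phi(\Pi\xi)\le\Phi(\xi).
\end{align}

\subsection{Basic Facts}\label{sub:facts}

\begin{fact}[Row sampling, \cite{clm+15}; also Lemma A.8 of \cite{swy23}]\label{fac:sample}
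With $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$ operations one can compute a matrix $\wt H$ and its inverse such that $0.99H\preceq\wt H\preceq1.01H$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[\cite{r92}]\label{fac:renegar}
Whether $m$ polynomial inequalities of degree at most $D\ge2$ in $s$ variables, with $B$-bit integer coefficients, have a common real solution can be decided in $\poly(B)\cdot(mD)^{O(s)}$ bit operations.
\end{fact}

\section{Gradient and Hessian}\label{sec:hessian}

Section~\ref{sub:bounds} bounds the basic functions, Section~\ref{sub:deriv} bounds their derivatives, and Section~\ref{sub:local} confines the minimizers to the region where these bounds hold.

\subsection{Bounds for the Basic Functions}\label{sub:bounds}

\begin{lemma}\label{lem:basic}
Let $\|y\|_2,\|y'\|_2\le\sqrt n/10$. Then
\begin{itemize}
\item Part 1. $\alpha(y)\ge0.8n$, and the negative entries of $u(y)$ sum to at least $-\|y\|_2^2$.
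\item Part 2. $\|f(y)\|_1\le1+2.5\|y\|_2^2/n\le1.025$, $\|c(y)\|_\infty\le1.0125$, and $\|\wt c(y)\|_\infty\le2.1$.
\item Part 3. $|\ell(y)-\ell(y')|\le3\|u(y)-u(y')\|_1/\alpha(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} From $e^s\ge1+s$ we get $\alpha(y)\ge n-2\sqrt n\|y\|_2\ge0.8n$. Also $\phi(s)\ge-s^2$. This is clear for $\chi=0$, and for $\chi=1$ it follows from $1+2s\ge-s^2$.

{\bf Proof of Part 2.} The entries of $f(y)$ sum to $1$, and its negative entries sum to at least $-1.25\|y\|_2^2/n\ge-0.0125$. This gives the first bound and $f(y)_i\in[-0.0125,1.0125]$. The second bound follows since $b_i\in[0,1]$. Finally $\wt c=c-\langle f,c\rangle\one$, so $\|\wt c\|_\infty\le(1+\|f\|_1)\|c\|_\infty\le2.1$.

{\bf Proof of Part 3.} We have the identities
\begin{align*}
\alpha(y)(f(y)-f(y'))&=u(y)-u(y')+(\alpha(y')-\alpha(y))f(y'),\\
\ell(y)-\ell(y')&=0.5\,\langle c(y)+c(y'),f(y)-f(y')\rangle .
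\end{align*}
By Part 2, they give the claim with the constant $1.0125\cdot2.025<3$.
\end{proof}

\subsection{Bounds for the Derivatives}\label{sub:deriv}

\begin{definition}\label{def:q}
Let $\theta:=1.25\,(2\sqrt n+e^r-1)/n$ and $q:=r^2(9\theta^2+3\theta)$.
\end{definition}

\begin{lemma}\label{lem:deriv}
Let $\|y\|_2\le r\le\sqrt n/10$. Then
\begin{itemize}
\item Part 1. $\nabla\ell(y)=\alpha(y)^{-1}z(y)\circ\wt c(y)$, and $\|\nabla\ell(y)\|_2\le2.1\theta$.
\item Part 2. $\|\nabla^2\ell(y)\|\le9\theta^2+3\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the argument $y$. The $j$-th entrywise power of $y$ has norm at most $r^j$, so $\|\exp(y)-\one\|_2\le e^r-1$. Hence $\|z\|_2/\alpha\le\theta$. Fix a unit vector $v$ and put $g:=\alpha^{-1}z\circ v$. By Cauchy--Schwarz, $\|g\|_1\le\theta$. Differentiating $\alpha f=u$ once and twice in the direction $v$ gives
\begin{align*}
\dot f=Kg,\qquad \ddot f=\alpha^{-1}K(\exp(y)\circ v\circ v)-2\langle g,\one\rangle Kg .
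\end{align*}

{\bf Proof of Part 1.} The formula follows from $\langle c,\dot f\rangle=\langle\wt c,g\rangle$, and the bound from $\|\wt c\|_\infty\le2.1$.

{\bf Proof of Part 2.} We have
\begin{align*}
|v^\top\nabla^2\ell\,v|
&=\big|\,\|Kg\|_2^2-2\langle g,\one\rangle\langle\wt c,g\rangle+\alpha^{-1}\langle\wt c,\exp(y)\circ v\circ v\rangle\big|\\
&\le(2.025\,\theta)^2+4.2\,\theta^2+2.1\,\theta\ \le\ 9\theta^2+3\theta,
\end{align*}
where the first step expands $\|\dot f\|_2^2+\langle c,\ddot f\rangle$, and the second uses $\|Kg\|_2\le(1+\|f\|_1)\|g\|_1$, Lemma~\ref{lem:basic} and $\|\exp(y)\|_\infty\le\|z\|_2$.
\end{proof}

\subsection{Location of the Minimizers}\label{sub:local}

\begin{lemma}\label{lem:local}
Consider an $r$-regular instance with $r\le\sqrt n/10$. Then $\Phi$ has a global minimizer. Every global minimizer $\xi^*$ satisfies $\|\xi^*\|_2\le1$ and $\xi^*=\Gamma(\xi^*)$. The map $x\mapsto WAx$ is a bijection from the minimizers of $L$ to those of $\Phi$.
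\end{lemma}
\begin{proof}
With $a=\|b\|_1\in[0,1]$, we have $2\Phi(0)=\|b-\one/n\|_2^2\le a^2-2a/n+1/n\le1$. Outside the closed unit ball, $\Phi>0.5$. By Lemma~\ref{lem:basic}, $\Phi$ is smooth on a neighborhood of that ball. So minimizers exist, lie in the ball, and are zeros of $\nabla\Phi(\xi)=\xi-\Gamma(\xi)$. The values of $\Gamma$ lie in the range of $WA$, so the last claim follows from \eqref{eq:change}.
\end{proof}

\section{The Stationarity Map is a Contraction}\label{sec:contraction}

Section~\ref{sub:iter} solves the problem when $q\le1/2$. Section~\ref{sub:range} determines when this condition holds and shows that the resulting range is sharp.

\subsection{Convergence from the Origin}\label{sub:iter}

\begin{lemma}\label{lem:contract}
Consider an $r$-regular instance with $q\le1/2$. Then
\begin{itemize}
\item Part 1. $L$ has a unique minimizer $x^*$, and $\|WAx^*\|_2\le1/2$.
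\item Part 2. Let $0\le\epsilon_0\le0.01$ and $(1-\epsilon_0)H\preceq\wt H\preceq(1+\epsilon_0)H$. Let $x_0=0$ and $x_{t+1}=x_t-\wt H^{-1}\nabla L(x_t)$. Then $\|WA(x_t-x^*)\|_2\le0.5\,(q+3\epsilon_0)^t$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Since $\theta\ge2.5/\sqrt n$ and $9r^2\theta^2\le1/2$, we have $r\le\sqrt n/10$. By Lemma~\ref{lem:deriv}, on the unit ball the map $\Gamma$ is $q$-Lipschitz and $\|\Gamma\|_2\le2.1r\theta\le0.7\sqrt q<1/2$. So it has exactly one fixed point $\xi^*$ there, of norm at most $1/2$. Now apply Lemma~\ref{lem:local}.

{\bf Proof of Part 2.} Put $\xi_t:=WAx_t$ and $\wt\Pi:=WA\wt H^{-1}A^\top W$. Then $\|\wt\Pi-\Pi\|\le2\epsilon_0$. By the chain rule, $\xi_{t+1}=\xi_t-\wt\Pi(\xi_t-\Gamma(\xi_t))$. Since $\Pi$ fixes $\xi_t$ and $\Gamma(\xi_t)$,
\begin{align*}
\xi_{t+1}-\xi^*=\Gamma(\xi_t)-\Gamma(\xi^*)+(\Pi-\wt\Pi)(\xi_t-\Gamma(\xi_t)).
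\end{align*}
Suppose $\|\xi_t-\xi^*\|_2\le1/2$, as holds for $t=0$. Then $\xi_t$ lies in the unit ball, so the right side has norm at most $(q+2\epsilon_0(1+q))\|\xi_t-\xi^*\|_2$. Induction finishes the proof.
\end{proof}

\subsection{The Range of Uniqueness}\label{sub:range}

\begin{lemma}\label{lem:range}
Fix $\eta\in(0,1/2)$. Then
\begin{itemize}
\item Part 1. If $r\le0.1$, then $q\le1/2$ for every $n\ge2$.
\item Part 2. If $r\le N-2\ln N-3$ and $n$ is large, then $q\le1/2$. If $r\le(1-\eta)N$, then $q=O(N^2n^{-\eta})$.
\item Part 3. For all large $n$, some $(1+\eta)N$-regular instance has two global minimizers.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Here $\theta\le1.25(\sqrt2+0.053)<1.84$, so $q<0.36$.

{\bf Proof of Part 2.} In the first case $\theta\le1.25e^{-3}N^{-2}+2.5n^{-1/2}$, so $q\le3.75e^{-3}+o(1)<1/2$. In the second case $\theta=O(n^{-\eta})$.

{\bf Proof of Part 3.} Take $d=1$, $A=b=(1,0,\dots,0)^\top$ and $w=\one/r$, where $|r-N|\le\eta N$. Then
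\begin{align*}
L(x)=\frac{n(n-1)}{2(\phi(x)+n-1)^2}+\frac{x^2}{2r^2},\qquad L(0)<\frac12 .
\end{align*}
On $[-2N,(1-\eta)N]$ the first term is $1/2+o(1)$. So every minimizer lies in $[-2N,N/4]$ or in $[(1-\eta)N,2N]$. Let $m_0(r)$ and $m_1(r)$ be the minima of $L$ on these two intervals. Both are continuous in $r$, and $1/2-o(1)\le m_0(r)<1/2$. At $r=(1-\eta)N$ we have $m_1\ge1/2>m_0$. At $r=(1+\eta)N$, the point $x=(1+\eta/2)N$ shows that $m_1\le1/2-\Omega_\eta(1)<m_0$. Hence $m_0=m_1$ for some $r$.
\end{proof}

\section{Locating the Spikes}\label{sec:spikes}

In this section and the next, $k\ge1$ is a fixed integer, the instance is $kN$-regular, and $n$ is large in terms of $k$. The $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over such instances. Section~\ref{sub:process} describes a process that collects the spikes of a minimizer. Section~\ref{sub:guess} shows that it makes few guesses, and Section~\ref{sub:list} turns it into an enumeration.

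\subsection{A Process That Collects the Spikes}\label{sub:process}

A \emph{spike} of $y$ is an index $i$ with $y_i>3N/4$. The other indices are negligible.

\begin{lemma}\label{lem:tail}
Let $\|y\|_2\le2kN$, and let $I\subseteq[n]$ contain no spike of $y$. Then
\begin{align*}
\sum_{i\in I}|\phi(y_i)-1|=o(n),\qquad \sum_{i\in I}(e^{y_i}+1)^2=O_k(N^2n^{3/2}).
\end{align*}
\end{lemma}
\begin{proof}
At most $4k^2N^2$ indices of $I$ have $y_i>1$, and each has $e^{y_i}\le n^{3/4}$. The other indices have $e^{y_i}+1\le4$ and $|\phi(y_i)-1|\le3|y_i|$. Finally $\|y\|_1\le2kN\sqrt n$.
\end{proof}

Fix a global minimizer $\xi^*$ of $\Phi$, and put $y^*:=U\xi^*$, $\alpha^*:=\alpha(y^*)$ and $p:=f(y^*)$.

\begin{definition}\label{def:closed}
For $S\subseteq[n]$, let $\Pi_S$ be the orthogonal projection onto $E_S:=\mathrm{span}\{U_i:i\in S\}$. Put $\xi^S:=\Pi_S\xi^*$ and $y^S:=U\xi^S$, so that $y^S_i=y^*_i$ for $i\in S$. The set $S$ is \emph{closed} if $y_i^S\le N/2$ for all $i\notin S$. It is \emph{good} if it is closed and contains every spike of $y^*$.
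\end{definition}

Start from $S_0:=\{i:p_i\ge1/k\}\cup\{i:b_i\ge1/k\}$. Each of these two sets has at most $k$ elements, since $\|p\|_1\le1+o(1)$ and $\|b\|_1\le1$. While the current set $S$ is not good, add one index as follows.
\begin{itemize}
\item \emph{Forced step.} If $S$ is not closed, add an index $i\notin S$ with $y_i^S>N/2$.
\item \emph{Guess.} If $S$ is closed, add an index $j\notin S$ with the largest $y^*_j$. It is a spike of $y^*$.
\end{itemize}
The \emph{increment} of a step from $S$ to $S'$ is $\xi^{S'}-\xi^S$. The spaces $E_S$ are nested, so the increments are pairwise orthogonal. The squared norms of all increments made from $S$ onward sum to at most
\begin{align}\label{eq:pyth}
\|\xi^*-\xi^S\|_2^2=\|\xi^*\|_2^2-\|\xi^S\|_2^2\le1 .
\end{align}

\begin{lemma}\label{lem:process}
The process has the following properties.
\begin{itemize}
\item Part 1. The increment of a guess has norm at least $1/(4k)$. There are at most $32k^2$ steps in all.
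\item Part 2. If $j$ is guessed at the set $S$, then $p_j\ge1/(200k^4)$ and $\alpha(y^S)<\alpha^*$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Suppose a step adds $i$ and $|y_i^*-y_i^S|\ge N/4$. Since $\|U\|\le kN$, its increment has norm at least $1/(4k)$. Every guess is of this kind, and by \eqref{eq:pyth} there are at most $16k^2$ such steps. Any other step is forced and has $y_i^*>N/4$. As $\|y^*\|_2\le kN$, there are at most $16k^2$ such indices.

{\bf Proof of Part 2.} The vector $y^*$ has at most $2k^2$ spikes, and those outside $S$ have $\phi(y^*_i)\le p_j\alpha^*$. The vector $y^S$ agrees with $y^*$ on $S$ and has no spike outside $S$. By Lemma~\ref{lem:tail}, $\|u(y^*)-u(y^S)\|_1\le2k^2p_j\alpha^*+o(n)$. Therefore
\begin{align*}
\frac1{32k^2}\le0.5\,\|\xi^*-\xi^S\|_2^2\le\ell(y^S)-\ell(y^*)\le6k^2p_j+o(1),
\end{align*}
where the first step uses Part 1, the second uses $\Phi(\xi^*)\le\Phi(\xi^S)$ and \eqref{eq:pyth}, and the third uses Part 3 of Lemma~\ref{lem:basic}. This bounds $p_j$. Lemma~\ref{lem:tail} also gives $\alpha^*-\alpha(y^S)\ge p_j\alpha^*-o(n)$, which is positive.
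\end{proof}

\subsection{A Core Tool: Few Guesses Suffice}\label{sub:guess}

After about $2k$ guesses, there are enough cheap directions to replace all the missing mass by small entries. The remaining spikes can then improve $\ell$ by only about $1/k$, and this limits what a minimizer will pay for them.

\begin{lemma}\label{lem:guess}
The process makes at most $35k$ guesses.
\end{lemma}
\begin{proof}
Put $t:=2k+1$ and assume there are more than $t$ guesses. Let $j_1,\dots,j_t$ be the first $t$ guessed indices and $\Delta_1,\dots,\Delta_t$ their increments. Let $S$ be the closed set at which guess number $t+1$ is made.

Define $h$ by $\phi(h)=\alpha^*/k$, so $h\ge N-O_k(1)$. For $i\in S\setminus S_0$ we have $y^S_i=y^*_i<h$, and for $i\notin S$ we have $y_i^S\le N/2<h$. By Part 2 of Lemma~\ref{lem:process}, $e^h\le\phi(h)\le200k^3\phi(y^*_{j_a})\le400k^3\exp(y^*_{j_a})$. Thus
\begin{align}\label{eq:slack}
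0<h-y^S_{j_a}\le\ln(400k^3)\qquad\text{for all } a\in[t].
\end{align}

{\bf Step 1: cheap directions.} Consider the $t\times t$ matrix with entries $(U\Delta_a)_{j_{a'}}/N$. An entry vanishes if $a'<a$, because $j_{a'}$ was already in the set when $j_a$ was added. The diagonal entries are at least $1/4$, and all entries have modulus at most $k$. So the matrix is triangular with an inverse of norm $O_k(1)$. Hence $V:=\mathrm{span}\{\Delta_1,\dots,\Delta_t\}$ has dimension $t$, and
\begin{align}\label{eq:cheap}
\|\Delta\|_2\le O_k(1/N)\cdot\max_{a\in[t]}|(U\Delta)_{j_a}|\qquad\text{for all }\Delta\in V .
\end{align}

{\bf Step 2: restoring the normalizer.} The space $V_0:=\{\Delta\in V:\sum_a(U\Delta)_{j_a}=0\}$ has dimension $2k$. Let
\begin{align*}
\mathcal P:=\{\Delta\in V_0:\ (y^S+U\Delta)_i\le h\text{ for all }i\notin S_0\}.
\end{align*}
Then $0\in\mathcal P$. For $\Delta\in\mathcal P$, the numbers $(U\Delta)_{j_a}$ sum to zero and are bounded above by \eqref{eq:slack}. So they are all $O_k(1)$ in modulus, and \eqref{eq:cheap} gives $\|\Delta\|_2=O_k(1/N)$. In particular $\|y^S+U\Delta\|_2\le2kN$ on $\mathcal P$.

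Being a nonempty bounded polyhedron in $V_0$, the set $\mathcal P$ has a vertex, where at least $2k$ of its inequalities are tight. At that vertex, Part 1 of Lemma~\ref{lem:basic} gives
\begin{align*}
\alpha(y^S+U\Delta)\ge2k\,\phi(h)-4k^2N^2>\alpha^*.
\end{align*}
At $\Delta=0$ the normalizer is below $\alpha^*$, by Lemma~\ref{lem:process}. Since $\mathcal P$ is convex, there is $\Delta\in\mathcal P$ such that $y':=y^S+U\Delta$ has $\alpha(y')=\alpha^*$.

{\bf Step 3: comparison with the minimizer.} Let $p':=f(y')$. Since $U\Delta$ vanishes on $S_0$, we have $p'_i=p_i$ for $i\in S_0$. For $i\notin S_0$ we have $-o(1)\le p'_i\le1/k$ and $0\le b_i\le1/k$. Hence
\begin{align*}
\ell(y')-\ell(y^*)\le0.5\sum_{i\notin S_0}(p'_i-b_i)^2\le0.5\,(1/k+o(1))(\|p'\|_1+\|b\|_1)\le1/k+o(1).
\end{align*}
Now $\Phi(\xi^*)\le\Phi(\xi^S+\Delta)$ and $\|\Delta\|_2=o(1)$ give $\|\xi^*\|_2^2-\|\xi^S\|_2^2\le2/k+o(1)$. By \eqref{eq:pyth} and Part 1 of Lemma~\ref{lem:process}, at most $32k$ guesses are made from $S$ onward. The total is at most $34k+1\le35k$.
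\end{proof}

\subsection{The List of Candidate Sets}\label{sub:list}

\begin{lemma}\label{lem:list}
One can list $O_k(n^{36k})$ sets of size at most $34k^2$, at least one of which is good. For a rational instance of length $B$, this takes $O_k(n^{36k})\poly(B)$ bit operations.
\end{lemma}
\begin{proof}
Let $C(S):=\{i:\|\Pi_SU_i\|_2\ge\lfloor\log_2n\rfloor/3\}$. This set is computed by rational linear algebra and does not depend on $\xi^*$. Its threshold lies between $0.45N$ and $N/2$. Since $y_i^S=\langle\Pi_SU_i,\xi^*\rangle\le\|\Pi_SU_i\|_2$, a forced step at $S$ adds an element of $C(S)$. Since $U\Pi_S$ has rank at most $|S|$, we have $\sum_i\|\Pi_SU_i\|_2^2\le k^2N^2|S|$. Thus $|C(S)|\le5k^2|S|$.

List every set obtained as follows. Begin with $\{i:b_i\ge1/k\}$ and at most $k$ arbitrary indices. Then add at most $32k^2$ indices one at a time. At most $35k$ of them are arbitrary, and each of the others belongs to $C(S)$ for the current set $S$. There are $O_k(n^{36k})$ ways to do this. By Lemmas~\ref{lem:process} and~\ref{lem:guess}, one of them follows the process to a good set.
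\end{proof}

\section{Optimizing over the Spikes}\label{sec:continuous}

Given a good set, Section~\ref{sub:elim} reduces the problem to at most $34k^2$ variables. The reduced function need not be convex, but it is analytic, and Section~\ref{sub:analytic} uses this to minimize it.

\subsection{Eliminating the Other Variables}\label{sub:elim}

We extend $\ell$, $\Phi$ and $\Gamma$ to complex vectors by their formulas, without conjugation. Put $\rho:=1/(100kN)$ and $\Gamma_S:=(I_n-\Pi_S)\Gamma$. Let $\mathcal B(v,a)$ be the closed ball in $\mathbb C^n$ with center $v$ and radius $a$.

\begin{lemma}\label{lem:elim}
Let $S\subseteq[n]$. Let $v_0\in\R^n$ satisfy $\|v_0\|_2\le2$, and suppose that $Uv_0$ has no spike outside $S$. Then
\begin{itemize}
\item Part 1. On $\mathcal B(v_0,\rho)$, the maps $\Phi$ and $\Gamma_S$ are holomorphic, $|\Phi|\le5$, and $\|\Gamma_S\|_2\le n^{-1/5}$.
\item Part 2. For $v\in\mathcal B(v_0,\rho/4)$, the map $\zeta\mapsto\Gamma_S(v+\zeta)$ is a $1/2$-contraction of $\mathcal B(0,\rho/4)$. Its fixed point $\zeta(v)$ is holomorphic in $v$ in the interior of the ball, and is real for real $v$.
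\item Part 3. If $S$ is good and $\xi^S\in\mathcal B(v_0,\rho/4)$, then $\xi^S+\zeta(\xi^S)=\xi^*$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Let $y^0:=Uv_0$ and $y:=U\xi$ with $\xi\in\mathcal B(v_0,\rho)$. Then $\|y-y^0\|_\infty\le0.01$, so
\begin{align*}
\|u(y)-u(y^0)\|_1\le0.011\sum_i(e^{y^0_i}+1)\le0.011\,(\alpha(y^0)+1.1n)\le0.03\,\alpha(y^0),
\end{align*}
where the second step uses $\|y^0\|_1\le0.1n$ and the third uses $\alpha(y^0)\ge0.8n$. Hence $|\alpha(y)|\ge0.97\alpha(y^0)\ge0.7n$ and $\|f(y)\|_1\le1.055/0.97<1.1$. It follows that $\|c(y)\|_1\le2.1$, $\|\wt c(y)\|_\infty\le5$ and $|\Phi(\xi)|\le5$.

Since $(I_n-\Pi_S)U_i=0$ for $i\in S$, only the entries of $\nabla\ell(y)$ outside $S$ contribute to $\Gamma_S$. By the gradient formula and Lemma~\ref{lem:tail}, they form a vector of norm $O_k(Nn^{-1/4})$. So $\|\Gamma_S(\xi)\|_2=O_k(N^2n^{-1/4})\le n^{-1/5}$.

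{\bf Proof of Part 2.} We have $n^{-1/5}\le\rho/4$, so the map sends $\mathcal B(0,\rho/4)$ into itself. By Cauchy's estimate, the derivative of $\Gamma_S$ on $\mathcal B(v_0,\rho/2)$ has norm at most $2n^{-1/5}/\rho\le1/2$. The iterates started from $\zeta=0$ are holomorphic in $v$, are real for real $v$, and converge uniformly.

{\bf Proof of Part 3.} By Lemma~\ref{lem:local}, $\xi^*-\xi^S=\Gamma_S(\xi^*)$. Since $S$ is good, Part 1 applies with center $\xi^*$ and shows that this vector lies in $\mathcal B(0,\rho/4)$. So it is the fixed point $\zeta(\xi^S)$.
\end{proof}

\subsection{Minimizing the Reduced Function}\label{sub:analytic}

\begin{lemma}\label{lem:analytic}
Fix $s$. Let $Q$ be holomorphic near $\{\vartheta\in\mathbb C^s:\|\vartheta\|_\infty\le2\}$, bounded there by $5$, and real at real points. An $\epsilon$-minimizer of $Q$ on $[-1,1]^s$ can be found with $O_s(\log^{O(s)}(1/\epsilon))$ bit operations and as many evaluations of $Q$, each to $O_s(\log(1/\epsilon))$ bits.
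\end{lemma}
\begin{proof}
Write $Q(\vartheta)=\sum_\nu a_\nu\vartheta^\nu$. The coefficients are real, and $|a_\nu|\le5\cdot2^{-\|\nu\|_1}$ by Cauchy's estimate. Evaluate $Q$ at the $D^s$ points whose coordinates are $D$-th roots of unity. The discrete Fourier transform of these values gives the coefficients of $P(\vartheta):=\sum_\nu a_\nu\vartheta^{\nu\bmod D}$. On $[-1,1]^s$,
\begin{align*}
|Q-P|\le2\sum_{\|\nu\|_\infty\ge D}|a_\nu|\le10s\,2^{s-D}\le\epsilon/10
\end{align*}
for some $D=O_s(\log(1/\epsilon))$. Computing each coefficient as a dyadic rational with error at most $\epsilon D^{-s}/10$ changes $P$ by at most $\epsilon/10$ on the cube.

Using Fact~\ref{fac:renegar} and bisection, find a level within $\epsilon/10$ of the minimum of $P$ whose sublevel set in the cube is nonempty. Then halve the cube repeatedly, always keeping a half that meets this set. The function $Q$ is $O_s(1)$-Lipschitz on the cube. So after $O_s(\log(1/\epsilon))$ halvings, the center of the remaining box is an $\epsilon$-minimizer of $Q$.
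\end{proof}

\begin{lemma}\label{lem:solve}
Consider a rational instance of length $B$ and a set $S$ with $|S|\le34k^2$. In $O_k(\log^{O(k^2)}(n/\epsilon))\poly(B)$ bit operations one can compute a list of points of $\R^n$, each of norm at most $3$. If $S$ is good, the list contains an $\epsilon$-minimizer of $\Phi$.
\end{lemma}
\begin{proof}
By Gram--Schmidt and rescaling, find a rational orthogonal basis $e_1,\dots,e_s$ of $E_S$ with lengths in $[1/2,1]$. Choose a rational $\tau$ with $\rho/20\le(s+1)\tau\le\rho/10$. Tile $E_S$ by the boxes
\begin{align*}
\Big\{v(\vartheta):=v_0+\tau\sum_a\vartheta_ae_a\ :\ \vartheta\in[-1,1]^s\Big\},\qquad v_0\in2\tau\sum_a\mathbb Ze_a .
\end{align*}
Keep a box if $\|v_0\|_2\le2$ and $(Uv_0)_i\le\lfloor\log_2n\rfloor/2$ for all $i\notin S$. This threshold lies between $N/2+1$ and $3N/4$. There are $O_k(N^s)$ centers to test.

For a kept box, put $Q(\vartheta):=\Phi(v(\vartheta)+\zeta(v(\vartheta)))$. If $\|\vartheta\|_\infty\le2$, then $\|v(\vartheta)-v_0\|_2<\rho/4$. So by Lemma~\ref{lem:elim}, $Q$ satisfies the hypotheses of Lemma~\ref{lem:analytic}. We evaluate $Q$ by iterating the contraction. A rounding error $\epsilon'$ in each iteration causes a total error of at most $2\epsilon'$. All numbers in an iteration have modulus $n^{O(k)}$, and the only divisor is $\alpha$, of modulus at least $0.7n$. Thus $O_k(\log(n/\epsilon))$ iterations and bits suffice. For each kept box, find an $(\epsilon/2)$-minimizer $\vartheta$ of $Q$. Output $v(\vartheta)+\zeta(v(\vartheta))$, rounded so that $\Phi$ changes by at most $\epsilon/2$.

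Let $S$ be good, and take a box containing $\xi^S$. Its center has $\|v_0\|_2\le2$ and, since $S$ is closed, $(Uv_0)_i\le N/2+1$ for $i\notin S$. So this box is kept. By Part 3 of Lemma~\ref{lem:elim}, its function $Q$ takes the value $\Phi(\xi^*)$ on $[-1,1]^s$.
\end{proof}

\section{Reduction from Clique}\label{sec:hard}

We build an instance whose minimizers raise exactly $t$ of $m$ interchangeable coordinates. A small perturbation then makes them prefer a clique. Section~\ref{sub:limit} solves the limiting problem that fixes the number $t$. Section~\ref{sub:instance} defines the instance, and Section~\ref{sub:gap} computes the gap.

\subsection{The Limiting Problem}\label{sub:limit}

For a rational $\beta\in(0,0.01]$ and an integer $t\ge64$, put
\begin{align*}
b_1:=0.8(1-\beta),\qquad b_2:=0.2(1-\beta),\qquad \kappa:=\Big(\frac{\beta}{(t+2)\ln4}\Big)^2 .
\end{align*}
For integers $j\ge1$ and reals $p_1,p_2$ with $|p_i-b_i|\le0.01$, put $\sigma:=\ln(p_1/p_2)\in[1.3,1.5]$ and
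\begin{align*}
\Psi(j,p_1,p_2):=0.5\Big((p_1-b_1)^2+(p_2-b_2)^2+\frac{(1-p_1-p_2)^2}{j}+\kappa(j+2)\sigma^2\Big).
\end{align*}
Since $\Psi\to\infty$ as $j\to\infty$, the minimum $\Psi^*$ is attained. Moreover $\Psi^*\le\Psi(t,b_1,b_2)\le\beta^2/t$.

\begin{lemma}\label{lem:limit}
There are absolute constants $\beta$ and $t_0$ such that for $t\ge t_0$, every minimizer of $\Psi$ has $j=t$ and $p_1+p_2<1$. Consequently, the minimum of $\Psi$ over $j\ne t$ is strictly larger than $\Psi^*$.
\end{lemma}
\begin{proof}
In this proof the hidden constants depend on neither $\beta$ nor $t$. Take a minimizer and put $\ov p:=(1-p_1-p_2)/j$. Each of the four terms in $2\Psi$ is at most $2\beta^2/t$. The first two give $|p_i-b_i|\le\beta/4$, so the minimizer is interior and $\beta/2\le j\ov p\le3\beta/2$. The third then gives $j\ge t/8$, and the fourth gives $j=O(t)$. Thus $\ov p=\Theta(\beta/t)$.

The derivatives in $p_1$ and $p_2$ vanish, so $|p_i-b_i-\ov p|=\kappa(j+2)\sigma/p_i=O(\beta^2/t)$. Using $(p_1-b_1)+(p_2-b_2)=\beta-j\ov p$, we obtain
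\begin{align}\label{eq:first}
(j+2)\,\ov p=\beta\,(1+O(\beta/t)),\qquad \sigma=(1+O(\beta/t))\ln4 .
\end{align}
Replacing $j$ by $j+1$ or by $j-1$, with $p_1,p_2$ fixed, cannot decrease $\Psi$. This says that
\begin{align*}
\frac{j}{j+1}\le\frac{\kappa\sigma^2}{\ov p^{\,2}}\le\frac{j}{j-1}.
\end{align*}
By \eqref{eq:first}, the middle term is $(\frac{j+2}{t+2})^2(1+O(\beta/t))$. Taking square roots gives
\begin{align*}
|j-t|\le\frac{t+2}{2j}+O(\beta+1/t).
\end{align*}
This first yields $j=t+O(1)$, and then $|j-t|\le1/2+O(\beta+1/t)$. The last bound is below $1$ for small $\beta$ and large $t$. The final claim holds because the minimum over $j\neq t$ is attained.
\end{proof}

\subsection{The Instance and Its Minimizers}\label{sub:instance}

Fix this $\beta$ and an integer $t\ge t_0$. For the rest of the section $m\to\infty$, and hidden constants may depend on $t$ but not on the graph.

\begin{definition}\label{def:instance}
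Let $G$ be a graph on $m$ vertices, and put $n:=m^6$. Choose integers $r$ and $N'$ with $|r-\kappa^{-1/2}N|\le1$ and $|N'-N|\le1$. The variables are $h\in\R$ and $x_v\in\R$ for each vertex $v$. The vector $y=A_G(h,x)$ has the following entries.
\begin{itemize}
\item Two anchor rows: $y_1=h$ and $y_2=(1-1/N')h$.
\item One vertex row $x_v$ for each $v$.
\item Two pair rows for each pair $\{v,v'\}$. They are $x_v/m$ and $x_{v'}/m$ for an edge, and $(x_v+x_{v'})/m$ and $0$ for a non-edge.
\item Zero rows, up to a total of $n$.
\end{itemize}
The target is $b=(b_1,b_2,0,\dots,0)$, and $w=\one/r$. We call the loss $L_G$.
\end{definition}

Let $\mathcal E_G(x)$ be the sum of $x_vx_{v'}$ over the non-edges $\{v,v'\}$. Then
\begin{align}\label{eq:norm}
\|y\|_2^2=y_1^2+y_2^2+\Big(1+\frac{m-1}{m^2}\Big)\|x\|_2^2+\frac{2}{m^2}\,\mathcal E_G(x).
\end{align}

\begin{lemma}\label{lem:shape}
Let $(h,x)$ minimize $L_G$, and let $J:=\{v:x_v>N/2\}$. For large $m$,
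\begin{itemize}
\item Part 1. $\sum_{v\notin J}|x_v|=o(1)$, and $x_v\ge\ln\alpha(y)-O(\ln N)$ for $v\in J$.
\item Part 2. $\min L_G\le\Psi^*+o(1)$.
\item Part 3. $|J|=t$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, $\|y\|_2\le r=O(N)$. So $|J|=O(1)$, $\|x\|_1=O(\sqrt mN)$, and every pair row is $o(1)$.

{\bf Proof of Part 1.} By Lemmas~\ref{lem:basic} and~\ref{lem:deriv}, $|\nabla\ell(y)_i|\le2.1(e^{y_i}+1)/\alpha(y)$. The variable $x_v$ occurs in its vertex row, and with coefficient $1/m$ in $m-1$ pair rows. Setting the derivative of $L_G$ in $x_v$ to zero and using \eqref{eq:norm}, we get
\begin{align*}
|x_v|\le O(r^2)\Big(\frac{e^{x_v}}{\alpha(y)}+\frac1n\Big)+\frac{\|x\|_1}{m^2}\le O(N^2)\frac{e^{x_v}}{\alpha(y)}+O(Nm^{-3/2}).
\end{align*}
If $v\notin J$, then $e^{x_v}/\alpha(y)=O(m^{-3})$, so $|x_v|=O(Nm^{-3/2})$. These sum to $o(1)$. If $v\in J$, the same inequality gives $e^{x_v}/\alpha(y)=\Omega(1/N)$.

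{\bf Proof of Part 2.} Let $(t,p_1,p_2)$ minimize $\Psi$, and put $\ov p=(1-p_1-p_2)/t>0$. Consider the point with $h=\sigma N'$, with $x_v=h+\ln(\ov p/p_1)$ on $t$ vertices, and with $x_v=0$ elsewhere. Since $e^h\ge n^{1.2}$, the vector $f(y)$ is within $o(1)$, in the $1$-norm, of the vector with entries $p_1,p_2$ on the anchors, $\ov p$ on these $t$ vertices, and $0$ elsewhere. By \eqref{eq:norm}, $\|y\|_2^2/r^2=\kappa(t+2)\sigma^2+o(1)$. So the loss at this point is $\Psi^*+o(1)$.

{\bf Proof of Part 3.} Now let $p:=f(y)$ at the minimizer, and $\sigma:=\ln(p_1/p_2)$. By Part 2, $\ell(y)\le\beta^2/t+o(1)$, so $|p_i-b_i|\le\beta/4$ for $i=1,2$. Since $\phi(y_i)=p_i\alpha(y)\to\infty$, we have $y_i=\ln\alpha(y)+\ln p_i+o(1)$ for $i=1,2$. Subtracting gives $h/N'=\sigma+o(1)$. Thus $y_1$, $y_2$ and $\ln\alpha(y)$ all equal $(\sigma+o(1))N$. In particular $\alpha(y)\ge n^{1.2}$.

By Part 1, all rows other than the anchors and $J$ are $o(1)$, so their entries of $p$ sum to $O(n/\alpha(y))=o(1)$. Hence the entries of $p$ on $J$ sum to $1-p_1-p_2+o(1)\ge\beta/3$, and $j:=|J|\ge1$. By Cauchy--Schwarz, their squares sum to at least $(1-p_1-p_2)^2/j-o(1)$. By Part 1 again, $\|y\|_2^2/r^2\ge\kappa(j+2)\sigma^2-o(1)$. Altogether
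\begin{align*}
\Psi(j,p_1,p_2)\le\min L_G+o(1)\le\Psi^*+o(1),
\end{align*}
and Lemma~\ref{lem:limit} forces $j=t$.
\end{proof}

\subsection{The Gap}\label{sub:gap}

\begin{lemma}\label{lem:gap}
Let $G_0$ be the complete graph on the vertices of $G$. The quantity $m^2(\min L_G-\min L_{G_0})$ is at most $o(1)$ if $G$ has a $t$-clique, and at least $\kappa/4-o(1)$ otherwise.
\end{lemma}
\begin{proof}
Let $(h,x)$ have norm $O(N)$. Its images under $A_G$ and $A_{G_0}$ differ only in the pair rows. There are fewer than $m^2$ of these, and each is $o(1)$. By Part 3 of Lemma~\ref{lem:basic} and \eqref{eq:norm},
\begin{align}\label{eq:compare}
m^2\big(L_G(h,x)-L_{G_0}(h,x)\big)=\mathcal E_G(x)/r^2+O(m^{-2}).
\end{align}
If $x$ has the form given by Lemma~\ref{lem:shape}, the pairs not contained in $J$ contribute $o(N)$ to $\mathcal E_G(x)$.

Suppose $G$ has a $t$-clique. The loss $L_{G_0}$ is invariant under permutations of the vertices, so it has a minimizer whose set $J$ is that clique. There $\mathcal E_G(x)/r^2=o(1)$, and \eqref{eq:compare} gives the first claim.

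Suppose $G$ has no $t$-clique, and take a minimizer of $L_G$. Its set $J$ contains a non-edge, so $\mathcal E_G(x)\ge N^2/4-o(N)$. Now \eqref{eq:compare} gives the second claim.
\end{proof}

\section{Main Result}\label{sec:main}

We can now state the algorithms and the three theorems. The first theorem counts arithmetic operations and evaluations of $\exp$, as \cite{swy23} does. The other two count bit operations on rational inputs.

\begin{algorithm}[!ht]
\caption{Global minimization of the loss in Definition~\ref{def:problem}.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ColdStart}{$A,b,w,T,\delta$}\Comment{Theorem~\ref{thm:fast}}
\State Compute $\wt H^{-1}$, and set $x_0\gets0$\Comment{Fact~\ref{fac:sample}}
\For{$t=0,\dots,T-1$}
\State $y\gets Ax_t$
\State $x_{t+1}\gets x_t-\wt H^{-1}A^\top(\alpha(y)^{-1}z(y)\circ\wt c(y)+W^2y)$
\EndFor
\State \Return $x_T$
\EndProcedure
\Procedure{SpikeSearch}{$A,b,w,k,\epsilon$}\Comment{Theorem~\ref{thm:poly}}
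\State List the candidate sets $S$\Comment{Lemma~\ref{lem:list}}
\State For each $S$, compute its list of points with accuracy $\epsilon/2$\Comment{Lemma~\ref{lem:solve}}
\State Evaluate $\Phi$ at every point to within $\epsilon/4$, and let $\xi$ be the best point
\State \Return $H^{-1}A^\top W\xi$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Input-sparsity time from the origin]\label{thm:fast}
Consider an $r$-regular instance with $q\le1/2$. This covers every $n\ge2$ if all $w_i^2\ge100$, and every large $n$ if all $|w_i|\ge1/(\ln n-2\ln\ln n-3)$. Then $L$ has a unique global minimizer $x^*$. For any nonnegative integer
\begin{align*}
T\ge2\ln\frac{1}{\epsilon\,\sigma_{\min}(WA)},
\end{align*}
\textsc{ColdStart} returns $x_T$ with $\|x_T-x^*\|_2\le\epsilon$, with probability at least $1-\delta$. Its total cost is
\begin{align*}
O\big((\nnz(A)+d^\omega)\poly(\log(n/\delta))+T\,(\nnz(A)+d^2)\big).
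\end{align*}
For every fixed $\eta>0$ and all large $n$, uniqueness can fail when $r=(1+\eta)\ln n$.
\end{theorem}
\begin{proof}
Fact~\ref{fac:sample} and Lemma~\ref{lem:contract} give $\|WA(x_T-x^*)\|_2\le0.53^T\le e^{-T/2}$. Since $\wt c=c-\langle f,c\rangle\one$, an iteration needs one product with each of $A$, $A^\top$ and $\wt H^{-1}$, and $O(n)$ further operations. The claims about the range of weights are Lemma~\ref{lem:range}.
\end{proof}

This theorem covers every instance satisfying \eqref{eq:old}. There $\sigma_{\min}(WA)^2\ge l$, and the given starting point is already accurate enough unless $\epsilon<l$. In that case $T=\lceil3\ln(1/\epsilon)\rceil$ iterations suffice from the origin. Moreover, if $r\le(1-\eta)\ln n$ and the systems in $H$ are solved exactly, Lemmas~\ref{lem:contract} and~\ref{lem:range} show that each iteration gains a factor $n^{\Omega(1)}$. A constant number of least-squares solves then gives $\|WA(x_T-x^*)\|_2\le1/\poly(n)$.

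\begin{theorem}[Polynomial time for weights $\Omega(1/\ln n)$]\label{thm:poly}
For every integer $k\ge1$ there is $n_0(k)$ with the following property. On a rational $(k\ln n)$-regular instance of length $B$ with $n\ge n_0(k)$, the deterministic algorithm \textsc{SpikeSearch} returns an $\epsilon$-minimizer of $L$ in
\begin{align*}
O_k\big(n^{36k}\log^{O(k^2)}(n/\epsilon)\big)\cdot\poly(B)
\end{align*}
bit operations. The degree of $\poly(B)$ is an absolute constant.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:list}, some listed set is good. By Lemma~\ref{lem:solve}, some computed point is an $(\epsilon/2)$-minimizer of $\Phi$. So the selected point is an $\epsilon$-minimizer of $\Phi$. By \eqref{eq:change} and Lemma~\ref{lem:local}, the output is an $\epsilon$-minimizer of $L$. Multiplying the number of sets by the cost of Lemma~\ref{lem:solve} gives the running time.
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
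There are absolute constants $C$ and $t_0$ such that the following holds for every fixed $t\ge t_0$. Deciding whether an $m$-vertex graph has a $t$-clique reduces, in time $O_t(m^C)$, to finding $(1/n)$-minimizers of two $(Ct\ln n)$-regular instances. These have $n=m^6$ rows, equal weights, and entries of $O_t(\log n)$ bits. In particular,
\begin{itemize}
\item Part 1. Let $r(n)/\ln n\to\infty$. If $(1/n)$-minimizers of all $r(n)$-regular instances can be found in polynomial time, then there is one constant $C'$ such that $t$-Clique is solvable in time $O_t(m^{C'})$ for every $t$.
\item Part 2. If the exponent $36k$ in Theorem~\ref{thm:poly} can be replaced by $o(k)$, then $t$-Clique is solvable in time $O_t(m^{o(t)})$.
\end{itemize}
\end{theorem}
\begin{proof}
Graphs whose size is bounded in terms of $t$ are handled by exhaustive search. Otherwise build $L_G$ and $L_{G_0}$. They are $r$-regular with $r\le\kappa^{-1/2}N+1=O(tN)$. A $(1/n)$-minimizer has loss at most $1$ and hence norm $O_t(N)$. So its loss can be evaluated to within $1/n$ using $O_t(\log n)$-bit numbers. This determines $m^2(\min L_G-\min L_{G_0})$ to within $o(1)$, and Lemma~\ref{lem:gap} decides whether $G$ has a $t$-clique.

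For Part 1, both instances are $r(n)$-regular once $m$ is large in terms of $t$. For Part 2, take $k=\lceil Ct\rceil$.
\end{proof}

The reduction is unconditional. It gives lower bounds to the extent that one rules out the two conclusions about Clique. Ruling out the first is a form of the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$; see \cite{cfk+15}.

\section{Conclusion}\label{sec:conclusion}

The difficulty of soft-residual regression, and of softmax regression, is governed by the single number $k=1/(\min_i|w_i|\cdot\ln n)$. For $k$ bounded below $1$, the minimizer is unique and is found from the origin at the cost of least squares. For every constant $k$, global minimization takes polynomial time, with exponent $O(k)$. The problem contains Clique with parameter $\Omega(k)$, so a polynomial algorithm for $k\to\infty$ would make Clique fixed-parameter tractable.

Three questions remain. We have not optimized the constant $36$ or the size $n_0(k)$, and \textsc{SpikeSearch} is not meant to be practical. Our hardness result needs accuracy $1/\poly(n)$, so constant accuracy may be easier. Finally, it would be interesting to know whether a similar threshold appears when several softmax units share their parameters, as in a full attention layer.

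\begin{thebibliography}{CLM+15}

\bibitem[CFK+15]{cfk+15} M.~Cygan, F.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[CLM+15]{clm+15} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[DLS23]{dls23} Y.~Deng, Z.~Li, and Z.~Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

\bibitem[DSX23]{dsx23} Y.~Deng, Z.~Song, and S.~Xie. Convergence of two-layer regression with nonlinear units. arXiv:2308.08358, 2023.

\bibitem[FHN22]{fhn22} V.~Froese, C.~Hertrich, and R.~Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. \emph{JAIR}, 2022. arXiv:2105.08675.

\bibitem[GKMR21]{gkmr21} S.~Goel, A.~Klivans, P.~Manurangsi, and D.~Reichman. Tight hardness results for training depth-2 ReLU networks. In \emph{ITCS}, 2021. arXiv:2011.13550.

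\bibitem[GM22]{gm22} P.~Gopalani and A.~Mukherjee. Global convergence of SGD on two layer neural nets. arXiv:2210.11452, 2022.

\bibitem[GSB26]{gsb26} G.~Goel, M.~Soltanolkotabi, and P.~Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514, 2026.

\bibitem[GSY23]{gsy23} Y.~Gao, Z.~Song, and J.~Yin. An iterative algorithm for rescaled hyperbolic functions regression. arXiv:2305.00660, 2023.

\bibitem[LSZ23]{lsz23} Z.~Li, Z.~Song, and T.~Zhou. Solving regularized exp, cosh and sinh regression problems. arXiv:2303.15725, 2023.

\bibitem[MBR19]{mbr19} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771, 2019.

\bibitem[MR18]{mr18} P.~Manurangsi and D.~Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207, 2018.

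\bibitem[MS65]{ms65} T.~Motzkin and E.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem[Ren92]{r92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation}, 13, 1992.

\bibitem[RT08]{rt08} V.~Rokhlin and M.~Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{PNAS}, 105, 2008.

\bibitem[Sch78]{s78} T.~Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Sim02]{s02} J.~\v{S}\'ima. Training a single sigmoidal neuron is hard. \emph{Neural Computation}, 14, 2002.

\bibitem[SWY23]{swy23} Z.~Song, W.~Wang, and J.~Yin. A unified scheme of ResNet and softmax. arXiv:2309.13482, 2023.

\end{thebibliography}

\appendix
\section{The Unregularized Problem}\label{sec:unreg}

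This appendix shows that the regularizer cannot be dropped unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
For $w=0$, finding an $n^{-3}$-minimizer of $L$ is NP-hard. This holds even if $A$ has full column rank and entries in $\{0,\pm1\}$, and $b$ is a probability vector.
\end{theorem}
\begin{proof}
{\bf Step 1: a double well.} Let $\psi(s):=(\phi(s)-6)^2+(\phi(-s)-6)^2$. Then
\begin{align*}
\psi(s)/2=\cosh2s-12\cosh s+2\chi s\sinh s+\chi s^2+36 .
\end{align*}
The coefficient of $s^2$ in this series is $3\chi-4<0$. For $j\ge2$, the coefficient of $s^{2j}$ is $(4^j-12+4j\chi)/(2j)!>0$. So $\psi$ is a strictly convex function of $s^2$, and it attains its minimum $\psi^*$ exactly at $\pm s_0$ for some $s_0>0$. Fix a constant $\eta>0$ such that $\psi(s)\le\psi^*+\eta$ implies $||s|-s_0|<s_0/4$, and $(\phi(s)-1)^2\le\eta$ implies $|s|<s_0$.

{\bf Step 2: the instance.} It is NP-hard to decide whether a family of triples has a two-coloring of its points with no monochromatic triple \cite{s78}. Take one variable for each point and one for each triple, $d$ in total. For a triple, call the sum of its own variable and those of its three points its \emph{check}. A valid coloring exists exactly when some $\pm1$ assignment makes every check zero.

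For each variable $x_a$, the matrix $A$ has rows $x_a$ and $-x_a$, with $\tau_i:=6$. It has one row for each check, and $d^5$ zero rows, all with $\tau_i:=1$. Put $\alpha_0:=\|\tau\|_1\le6n$ and $b:=\tau/\alpha_0$. With $\lambda:=\alpha_0/\alpha(Ax)$,
\begin{align*}
F(x):=2\alpha_0^2L(x)=\|\lambda\,u(Ax)-\tau\|_2^2 .
\end{align*}

{\bf Step 3: the gap.} Let $d\to\infty$. If a valid coloring exists, multiply the corresponding $\pm1$ assignment by $s_0$. Then $\lambda=1+O(d^{-4})$ and $F=d\psi^*+o(1)$. Hence every $n^{-3}$-minimizer $x$ has $F(x)\le d\psi^*+o(1)$.

For such $x$, the zero rows give $|\lambda-1|=O(d^{-2})$. On the at most $3d$ other rows, $u(Ax)$ then has norm $O(\sqrt d)$. So replacing $\lambda$ by $1$ changes their contribution to $F$ by $O(1/d)$. For large $d$ we get
\begin{align*}
\sum_a(\psi(x_a)-\psi^*)+\sum_{\text{checks }i}(\phi((Ax)_i)-1)^2\le\eta .
\end{align*}
By the choice of $\eta$, the four signs in each check have a sum of modulus less than $2$. This sum is even, so it is zero. Thus the signs of $x$ give a valid coloring whenever one exists, and this can be verified directly.
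\end{proof}

\end{document}
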